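\documentclass{SciPost}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}{\Large \textbf{
Minimal fractal dimension of typical heavy-tailed Wigner eigenvectors via a hidden L\'evy Rosenzweig-Porter model
}}\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\bf We study real symmetric $N\times N$ matrices whose entries are independent copies of one non-constant, $N$-independent random variable $X$. If $\EE|X|^\alpha<\infty$ with $1<\alpha<2$, all but a vanishing fraction of the eigenvectors occupy at least $N^{2-2/\alpha-o(1)}$ sites. If also $\PP(|X|>x)\ge cx^{-\beta}$ with $\alpha<\beta\le2$, the exponent becomes $D_*=(1-1/\alpha)/(1-1/\beta)$. Both exponents are optimal: we construct a single law for which every fractal dimension in $[D_*,1]$ occurs along a subsequence of sizes. Passing to a subsequence cannot be avoided. As the hopping of a Rosenzweig-Porter ensemble, this law gives fractal eigenvectors, along a subsequence, throughout the regime where the band width grows as a power of $N$. Hence the mean density of states is not an order parameter of ergodicity for general hopping laws.}

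\vspace{10pt}
\noindent\rule{\textwidth}{1pt}
\tableofcontents
\noindent\rule{\textwidth}{1pt}
\vspace{10pt}

\section{Introduction}

An eigenvector of a large random matrix may be neither localized nor ergodic, and occupy $N^D$ of the $N$ sites with $0<D<1$. The standard example is the Rosenzweig-Porter (RP) ensemble \cite{RP}, a random diagonal perturbed by weak Gaussian hopping. Its fractal phase was found in Ref.~\cite{KKCA}. Rigorous results for a given matrix plus a weak light-tailed Wigner matrix were obtained in Refs.~\cite{SW,Benigni,CEH}. In the L\'evy-RP ensemble the hopping has tail index $\mu$ and typical size $N^{-\gamma/\mu}$. There the predicted dimension is $D=(\mu-\gamma)/(\mu-1)$ for $1<\gamma<\mu<2$ \cite{BT} (see also \cite{Monthus}).

Safonova, Feigel'man and Kravtsov \cite{SFK} computed the mean density of states (DoS) of the L\'evy-RP ensemble. For $\gamma>1$ it tends to the law of the diagonal entries, and for $\gamma<1$ its width grows as $N^{(1-\gamma)/\mu}$. They present this within a general picture with two parts. First, in RP ensembles such a change of the DoS marks the ergodic transition, so the DoS can serve as an {\it order parameter}. Second, fractal states owe their existence to the {\it special diagonal}, which sets RP ensembles apart from matrices whose entries are all independent and identically distributed (i.i.d.). We ask how far this picture extends beyond exact power-law tails.

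What is known about i.i.d.\ matrices with a finite mean agrees with it. Bulk eigenvectors are completely delocalized if the entries have $2+\eps$ moments \cite{Aggarwal}. For stable entries with $1<\mu<2$, Bordenave and Guionnet \cite{BG} proved $\|\psi\|_\infty^2\le N^{-2\varrho(1-1/\mu)+o(1)}$ with an explicit $\varrho\le1/2$, on compact sets of energies avoiding finitely many points. Aggarwal, Lopatto and Yau \cite{ALY} improved this to $N^{-1+o(1)}$ on compact intervals away from zero, and allowed symmetric finite-variance perturbations of the stable law. For sparse weighted graphs, whose entry law depends on $N$, Ref.~\cite{CSTV} gives evidence of a weak multifractality, in which the support still has dimension one. We know of no earlier sharp bound under a moment condition of order below two, and of no fixed entry law shown to give a support dimension strictly between $0$ and $1$.

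We will obtain both. Suppose that the tail of the entries lies between $cx^{-\beta}$ and $Cx^{-\alpha}$, with $1<\alpha\le\beta\le2$. Then the least dimension that typical eigenvectors can have along a sequence of sizes is exactly
\begin{equation}\label{Dstar}
D_*=\frac{1-1/\alpha}{1-1/\beta}.
\end{equation}
For $\alpha=\beta$ this is $1$, in agreement with Ref.~\cite{SFK}. For every $\alpha<\beta$ there is a law for which both parts of the picture fail along a sequence of sizes.

The extremal matrix produces its own diagonal. Its largest entries pair almost all sites into dimers, whose energies act as the on-site disorder. The other entries act as L\'evy hopping of index $\beta$. Accordingly, Eq.~(\ref{Dstar}) is the L\'evy-RP dimension at $\mu=\beta$, $\gamma=\beta/\alpha$.

The proofs use several known ideas. The lower bound controls an eigenvector component through a minor, as in Refs.~\cite{ESY,BG}. We close this estimate on a small group of neighboring eigenvectors, so no local law is needed. The dimers come from a decimation in the spirit of Ref.~\cite{DM}. The upper bound uses the fractional moment method \cite{AM}. Our disorder is not monotone and some sites carry none, so we prove a decoupling inequality that is valid for all exponents $s<1$ (compare \cite{ESS}). Different sizes are combined into one law as in Doeblin's construction of universal laws \cite{Doeblin}.

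Section~\ref{sec:main} states the results and proves the lower bound. Section~\ref{sec:example} constructs the extremal law. Section~\ref{sec:cases} treats limiting cases and the DoS of the associated RP ensemble. Section~\ref{sec:concl} concludes.

\section{Fractal dimension for matrices with i.i.d.\ entries}
\label{sec:main}

\subsection{Definitions}

Let $X$ be a non-constant real random variable, and let $X_N$ be the symmetric $N\times N$ matrix whose entries $X_{ij}$, $i\le j$, are independent copies of $X$. We consider
\[
H=X_N+\Delta,
\]
where $\Delta$ is a deterministic real diagonal matrix. The main case is $\Delta=0$. Our tail conditions, for $1<\alpha\le\beta\le2$ and all $x\ge1$, are
\begin{equation}\label{tails}
\text{(U)}\quad \PP(|X|>x)\le Cx^{-\alpha},\qquad\qquad \text{(L)}\quad \PP(|X|>x)\ge cx^{-\beta}.
\end{equation}
Positive constants $c,C$ may change from line to line.

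Eigenvectors $\psi$ are taken from an orthonormal eigenbasis. A property holds for {\it almost all} eigenvectors or eigenvalues if the expected fraction of exceptions tends to zero, uniformly over the allowed $\Delta$. Let $r(\psi,m)$ be the sum of $\psi(i)^2$ outside the $\lfloor m\rfloor$ coordinates of largest modulus. The eigenvectors {\it have dimension $D$} along a set of sizes if, for every $\eps>0$, almost all of them satisfy
\begin{equation}\label{dim}
\|\psi\|_\infty^2\le N^{-D+\eps},\qquad r(\psi,N^{D+\eps})\le\eps .
\end{equation}
By H\"older's inequality, Eq.~(\ref{dim}) gives for all $q>1$
\[
(1-\eps)^qN^{-(q-1)(D+\eps)}\le\sum_i|\psi(i)|^{2q}\le N^{-(q-1)(D-\eps)} .
\]
Thus all the usual exponents $D_q$, $q>1$, of a typical eigenvector equal $D$. We also put
\[
D(b)=\frac{1-b}{1-1/\beta},
\]
so that $D(1/\alpha)=D_*$ and $D(1/\beta)=1$.

We use three published inequalities.
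\begin{itemize}
\item {\it Matrix Chernoff bound} \cite{Tropp}. If $Z$ is a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\nu$, and $\EE Z=pI$, then $\PP(\lambda_{\min}(Z)\le p/2)\le ke^{-p/(8\nu)}$.
\item {\it Random signs} \cite{Tropp}. If a symmetric $N\times N$ matrix $V$ has fixed moduli $|V_{ij}|$ and independent fair signs for $i\le j$, then $\PP(\|V\|\ge t)\le2Ne^{-t^2/(2v)}$, where $v=\max_i\sum_jV_{ij}^2$.
\item {\it Hanson-Wright inequality} \cite{RV}. If $Q$ is an orthogonal projector of rank $k$ and $\xi$ is a vector of independent fair signs, then $\PP(\|Q\xi\|^2\le k/2)\le2e^{-ck}$.
\end{itemize}

\subsection{Range of possible dimensions}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $X$ be non-constant and satisfy {\rm(U)}, with $1<\alpha\le2$.

(a) Let $\alpha\le\beta\le2$, and assume {\rm(L)} if $\beta<2$. If $\|\Delta\|\le N^{1/\alpha}$, then almost all eigenvectors of $H$ satisfy $\|\psi\|_\infty^2\le N^{-D_*}(\ln N)^C$.

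(b) Under {\rm(U)} alone, there is an infinite set of sizes along which almost all eigenvectors of $X_N$ satisfy $\|\psi\|_\infty^2\le N^{-1}(\ln N)^C$.
\end{theorem}

\begin{theorem}[Extremal law]\label{thm:example}
Let $1<\alpha<\beta\le2$. There is a symmetric random variable $X$ with a density, satisfying $\EE|X|^\alpha<\infty$, {\rm(U)} and {\rm(L)}, with the following property. For every $b\in[1/\beta,1/\alpha]$ there is a set of sizes $\mathcal N_b$, of upper density one, along which the eigenvectors of $X_N$ have dimension $D(b)$ and almost all eigenvalues have modulus $N^{b+o(1)}$. The same holds for $X_N+\Delta$ if $\|\Delta\|\le N^{b'}$ with a fixed $b'<b$.
\end{theorem}

So one law realizes every dimension in $[D_*,1]$, and no law in the class (\ref{tails}) realizes a smaller one. By Theorem~\ref{thm:lower}(b), a dimension below one cannot hold along all sizes.

\begin{corollary}[Failure of the order parameter]\label{cor}
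Let $X$ be as in Theorem~\ref{thm:example}. Let $v_i$ be i.i.d.\ centered Gaussians of fixed variance $W^2>0$, independent of $X_N$, and put
\begin{equation}\label{RP}
H_{\rm RP}={\rm diag}(v_1,\dots,v_N)+N^{-\gamma/\alpha}X_N .
\end{equation}
For $\gamma>1$ the mean DoS converges weakly to the law of $v_1$. For every $\gamma<1$, along $\mathcal N_{1/\alpha}$, almost all eigenvalues have modulus $N^{(1-\gamma)/\alpha+o(1)}$, while the eigenvectors have dimension $D_*<1$.
\end{corollary}

\subsection{Derivation of the lower bound}

In this subsection $X$ is fixed and satisfies (U), $N$ is large, and $L=\ln N$. Let $\tilde X$ be the difference of two independent copies of $X$. For $m\ge1$ define
\[
\tau(x)=\PP(|\tilde X|\ge x),\quad a(m)=\sup\{x\ge0:\tau(x)\ge1/m\},\quad B(m)=\sqrt m\sup_{1\le m'\le m}\frac{a(m')}{\sqrt{m'}} .
\]
Then $\PP(|\tilde X|>a(m))\le1/m\le\tau(a(m))$. Fix $m_0$ with $a(m_0)>0$, and call the numbers $2^im_0$, $i\ge0$, {\it grid points}. If $x_0$ is a median of $X$, the symmetrization inequalities read
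\[
\tfrac12\PP(|X-x_0|\ge x)\le\tau(x)\le2\PP(|X|\ge x/2).
\]
Hence $B(m)\le Cm^{1/\alpha}$, and under (L)
\begin{equation}\label{Blow}
B(m)\ge cm^{1/\beta},\qquad m\ge m_0 .
\end{equation}
For $\beta=2$, Eq.~(\ref{Blow}) holds without (L), by the definition of $B$.

We first show that $B$ bounds the band width.

\begin{lemma}\label{lem:width}
Almost all eigenvalues of $X_N$ have modulus at most $L\,B(NL)$.
\end{lemma}

\begin{proof}
Write $\bar B=B(NL)$. Subtract $x_0$ from every entry, which is a change of rank at most one. The entries that now exceed $\bar B$ in modulus form a matrix of expected rank at most $2N/L$. Remove them.

For $x\le\bar B$ we have $x^2\tau(x)\le\bar B^2/(NL)$. This is clear if $\tau(x)<1/(NL)$, and otherwise it follows from $x\le a(1/\tau(x))$. The second moment of a remaining entry is therefore at most
\[
1+4\int_1^{\bar B}x\tau(x)\,dx\le C\bar B^2/N,
\]
where we used $c\sqrt N\le\bar B\le N^2$. So the remaining matrix has on average at most $CN/L^2$ eigenvalues of modulus above $L\bar B$. Interlacing completes the proof.
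\end{proof}

Next we show that a row has a large projection onto any sufficiently flat subspace. Put $k=\lceil L^2\rceil$. We call a $k$-dimensional subspace $F$, with projector $P$, {\it $m$-flat} if $m=m_0$ or $\max_iP_{ii}\le1/(mL^2)$.

\begin{lemma}\label{lem:ball}
Let $m\ge m_0$, let $F$ be $m$-flat, and let $\mathbf x$ have i.i.d.\ coordinates distributed as $X$. Then $\|P\mathbf x\|^2\ge cB(m)^2/m$ with probability at least $1-e^{-cL^2}$.
\end{lemma}

\begin{proof}
Since $\PP(\|P\mathbf x\|<t)^2\le\PP(\|P\tilde{\mathbf x}\|<2t)$, it suffices to treat the symmetrized vector $\tilde{\mathbf x}$. Choose $m'\le m$ with $a(m')^2/m'\ge B(m)^2/(2m)$, and put $x=a(m')$, $p=\tau(x)$. Then $p\ge1/m$ and $x^2p\ge B(m)^2/(2m)$. Consider the operator on $F$
\[
Z=\sum_i\mathbf 1\{|\tilde x_i|\ge x\}\,Pe_ie_i^TP,\qquad \EE Z=pI,\qquad 0\le Z\le I .
\]
If $m>m_0$, the summands have norm at most $p/L^2$. The matrix Chernoff bound gives $Z\ge p/2$ except with probability $ke^{-L^2/8}$. If $m=m_0$, the scalar Chernoff bound gives ${\rm tr}\,Z\ge pk/2$ except with probability $e^{-pk/8}$. Then at least $pk/4$ eigenvalues of $Z$ exceed $p/4$.

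The matrix $U=P\,{\rm diag}(|\tilde x_i|)$ satisfies $UU^T\ge x^2Z$. In both cases it thus has at least $k/(4m_0)$ singular values not smaller than $x\sqrt p/2$. Let $Q$ project onto the corresponding right singular vectors. Given the moduli, $P\tilde{\mathbf x}=U\xi$ with independent fair signs $\xi$, and $\|U\xi\|^2\ge x^2p\|Q\xi\|^2/4$. The Hanson-Wright inequality completes the proof.
\end{proof}

Flat eigenvectors give large projections, and large projections give flat eigenvectors. This yields a closed inequality.

\begin{proposition}\label{prop:closed}
Let $T=T_N>0$ and $\Delta$ be deterministic. With probability $1-o(1)$, all but $O(N/L)$ of the eigenvectors of $H$ with eigenvalue in $[-T,T]$ admit a grid point $m\le N$ such that
\begin{equation}\label{closed}
\|\psi\|_\infty^2\le\frac{m_0}{m},\qquad\frac{B(m)}{m}\le CL^5\,\frac TN .
\end{equation}
\end{proposition}

\begin{proof}
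Cut $[-T,T]$ into $\lceil N/L^3\rceil$ equal intervals, of half-length $\eta\le TL^3/N$. The intervals with at most $k$ eigenvalues contain $O(N/L)$ eigenvalues in total, and we discard them.

Let $H^{(j)}$ be the minor without site $j$, and $\mathbf x_j=(X_{ij})_{i\ne j}$. For a site $j$, an interval center $E$ and a grid point $m\le N$, call a subspace $F$ admissible if it is $m$-flat and $\|(H^{(j)}-E)v\|\le\eta\|v\|$ on $F$. These are closed conditions that involve only the minor. Whenever an admissible subspace exists, select one as a measurable function of $H^{(j)}$. It is independent of $\mathbf x_j$. By Lemma~\ref{lem:ball} and a union bound, with probability $1-o(1)$ all selected subspaces satisfy
\begin{equation}\label{proj}
\|P\mathbf x_j\|^2\ge cB(m)^2/m .
\end{equation}

Now take any $k+1$ eigenvectors with eigenvalues in the interval centered at $E$. Let $1/M$ be the largest of their values of $\|\psi\|_\infty^2$, so that $1\le M\le N$. Let $m$ be the largest grid point not exceeding $\max\{m_0,M/((k+1)L^2)\}$. Then $m/m_0\le M\le CL^4m$.

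For each $j$, the span of these eigenvectors contains a $k$-dimensional subspace of vectors vanishing at $j$. Its projector has diagonal entries at most $(k+1)/M$, so it is admissible for $(j,E,m)$. Hence some subspace $F$, possibly a different one, has been selected for this triple. For $v\in F$ and any $\psi$ in our group, with eigenvalue $\lambda$, the eigenvalue equation gives
\[
\psi(j)\langle v,\mathbf x_j\rangle=-\langle(H^{(j)}-\lambda)v,\psi\rangle .
\]
Thus $|\psi(j)|\,\|P\mathbf x_j\|\le2\eta$. We maximize over $j$ and $\psi$ and use Eq.~(\ref{proj}). This gives $B(m)^2/m\le C\eta^2M\le C\eta^2L^4m$, which is Eq.~(\ref{closed}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
When Eq.~(\ref{Blow}) holds, Eq.~(\ref{closed}) implies
\begin{equation}\label{sup}
\|\psi\|_\infty^2\le L^C\,(T/N)^{\beta/(\beta-1)} .
\end{equation}
By Lemma~\ref{lem:width}, almost all eigenvalues of $H$ lie in $[-T,T]$ for $T=CL^2N^{1/\alpha}$. This proves (a).

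For (b), fix $\vartheta\in(1/\alpha,1)$. On the grid, $B(m)/m^\vartheta$ is positive and tends to zero. So there are infinitely many grid points $n$ with $B(n)/n^\vartheta\le B(m)/m^\vartheta$ for all grid points $m\le n$. Take $N=\lfloor n/\ln n\rfloor$. Then $NL\le n$, and Lemma~\ref{lem:width} allows $T=LB(n)$. Eq.~(\ref{closed}) gives
\[
\Big(\frac nm\Big)^{1-\vartheta}\frac{B(n)}n\le\frac{B(m)}m\le CL^7\,\frac{B(n)}n .
\]
Hence $m\ge NL^{-C}$.
\end{proof}

\section{Self-generated diagonal disorder}
\label{sec:example}

We now prove Theorem~\ref{thm:example}. We first bound the support of the eigenvectors of a matrix made of small random blocks and weak hopping. Then we find such blocks inside an i.i.d.\ matrix.

\subsection{Random blocks with weak hopping}

Fix $0<s<1$, and let $\Lambda$ be large enough in terms of $s$. Partition the sites into blocks $J$ of at most $\Lambda$ sites, and let
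\begin{equation}\label{block}
H=\bigoplus_J\theta_JA_J+V'+V'' .
\end{equation}
The real symmetric matrices $A_J,V',V''$ are deterministic. The $A_J$ may be indefinite or zero. The $\theta_J$ are independent, lie in $[\Lambda^{-1},\Lambda]$ and have densities bounded by $\Lambda$. We assume that $H$ has almost surely simple spectrum.

Each block carries a number $d_J\ge1$. If $d_J>1$, we require all singular values of $\theta_JA_J$ to be at least $d_J$ almost surely. With $d_i=d_J$ for $i\in J$, we assume
\begin{equation}\label{weak}
\max_i\sum_j\bigg|\frac{V'_{ij}}{\sqrt{d_id_j}}\bigg|^s\le\Lambda^{-10},\qquad\|V''\|\le\sigma\le\Lambda^{-10}.
\end{equation}

\begin{proposition}\label{prop:block}
Under these assumptions, for $T\ge2$ and $m\ge1$,
\[
\frac1N\,\EE\sum_{2\le|\lambda|\le T}r(\psi,m)\le\frac1\Lambda+\Lambda^{19}T^2\Big(\frac{1+N\sigma^2}{m}\Big)^{s/2},
\]
where the sum runs over eigenpairs $(\lambda,\psi)$ of $H$.
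\end{proposition}

\begin{proof}
We write $G=(H-E)^{-1}$, and $\EE_J$, $\PP_J$ for averaging over $\theta_J$ alone. For a real energy $|E|\ge1$ and a vector $u$, put
\[
f_J=(\theta_JA_J-E)u_J,\qquad\omega_i=\omega_J=\max(|E|,d_J)\ \ (i\in J),\qquad\Omega={\rm diag}(\omega_i).
\]
Call $J$ {\it resonant} if $\|f_J\|<\frac12|E|\|u_J\|$. A resonant block satisfies
\begin{equation}\label{res}
|\langle u_J,\theta_JA_Ju_J\rangle|\ge\tfrac12|E|\|u_J\|^2,\qquad\|\theta_JA_Ju_J\|\le\tfrac32|E|\|u_J\|,\qquad\omega_J\le\tfrac32|E| .
\end{equation}
The first of these inequalities will replace monotonicity in $\theta_J$. For a non-resonant block, $|E|\|u_J\|\le2\|f_J\|$ and $\|\theta_JA_Ju_J\|\le3\|f_J\|$. Hence
\begin{equation}\label{nonres}
\omega_J\|u_J\|\le3\|f_J\| .
\end{equation}

{\it Step 1: eigenvectors live on resonant blocks.} Let $u=\psi$ and $E=\lambda$, with $|\lambda|\ge1$. Then $f=-(V'+V'')\psi$. By Eq.~(\ref{weak}) and the Schur test, $\|\Omega^{-1/2}(V'+V'')\Omega^{-1/2}\|\le2\Lambda^{-10}$. Let $S_0$ be the sum of $\omega_J\|\psi_J\|^2$ over non-resonant blocks. Eqs.~(\ref{res}), (\ref{nonres}) give
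\[
S_0\le9\|\Omega^{-1/2}f\|^2\le36\Lambda^{-20}\big(S_0+\tfrac32|\lambda|\big).
\]
Since $\omega_J\ge|\lambda|$, the non-resonant blocks carry total weight at most $1/\Lambda$.

{\it Step 2: spectral averaging.} Vary only $\theta=\theta_J$, and choose analytic branches of eigenpairs. They satisfy $\lambda'(\theta)=\langle\psi_J,A_J\psi_J\rangle$. If $|\lambda|\ge1$ and $J$ is resonant, Eq.~(\ref{res}) gives $\|\psi_J\|^2\le2\Lambda|\lambda'|$. For all but finitely many $E$, $\det(H-E)$ is a non-zero polynomial in $\theta$ of degree at most $\Lambda$. So all branches together pass through $E$ at most $\Lambda$ times. Changing variables from $\theta$ to $\lambda$, we obtain
\begin{equation}\label{avg}
\EE_J\sum_{|\lambda|\ge1}\mathbf 1\{J\text{ resonant}\}\,\|\psi_J\|^2\,\Phi(\lambda)\le2\Lambda^3\int\Phi(E)\,dE
\end{equation}
for every measurable $\Phi\ge0$ that does not depend on $\theta_J$.

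Sum over $J$ and use Step 1. On $|E|\ge1$ the mean number of eigenvalues per unit length is then at most $4\Lambda^3N$. For $|E|\ge2$ and $t\ge1$ it follows that
\[
\PP(\|G\|_{\rm HS}\ge t)\le t^{-2}\,\EE\sum_\lambda\min\{(\lambda-E)^{-2},t^2\}\le17\Lambda^3N/t .
\]
Therefore
\begin{equation}\label{HS}
\EE\|G\|_{\rm HS}^s\le C_s\Lambda^3N^s,\qquad|E|\ge2 .
\end{equation}

{\it Step 3: decoupling.} Let $|E|\ge2$ and $u=Gy$ for a fixed real vector $y$. We claim that
\begin{equation}\label{dec}
\omega_J^s\,\EE_J\|u_J\|^s\le C_s\Lambda^8\,\EE_J\|f_J\|^s .
\end{equation}
Non-resonant values of $\theta=\theta_J$ are covered by Eq.~(\ref{nonres}). For the others, consider $h(\theta)=\langle y,Gy\rangle$. It is a ratio of polynomials of degree at most $\Lambda$. The resolvent identity gives
\[
h'(\theta)=-\langle u_J(\theta),A_Ju_J(\theta)\rangle,\qquad h(\theta)-h(\theta')=(\theta'-\theta)\langle u_J(\theta'),A_Ju_J(\theta)\rangle .
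\]
Fix $\theta'\in[\Lambda^{-1},\Lambda]$ at which $G$ exists, and put $\varrho=\|u_J(\theta')\|$. Let $\Theta_t$ be the set of resonant $\theta\in[\Lambda^{-1},\Lambda]$ with $t<\|u_J(\theta)\|\le2t$. On $\Theta_t$, Eq.~(\ref{res}) gives
\[
|h'|\ge\frac{|E|t^2}{2\Lambda},\qquad|h-h(\theta')|\le3\Lambda^2|E|t\varrho .
\]
If $\Theta_t$ is not empty, then $h$ is not constant and takes each value at most $\Lambda$ times. So $\Theta_t$ has Lebesgue measure at most $12\Lambda^4\varrho/t$. Summing over $t,2t,4t,\dots$ gives $\PP_J(J\text{ resonant},\ \|u_J\|>t)\le24\Lambda^5\varrho/t$. Since $s<1$,
\begin{equation}\label{resmoment}
\EE_J\,\mathbf 1\{J\text{ resonant}\}\|u_J\|^s\le C_s\Lambda^5\|u_J(\theta')\|^s .
\end{equation}

For an eigenvalue $\nu$ of $A_J$, the inequality $|\theta'\nu-E|<|E|/(8\Lambda^3)$ requires $|\nu|\ge|E|/(2\Lambda)$. It therefore confines $\theta'$ to an interval of length at most $1/(2\Lambda^2)$. There are at most $\Lambda$ eigenvalues. So if $\theta'$ has the law of $\theta_J$, then with probability at least $1/2$
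\[
|E|\,\|u_J(\theta')\|\le8\Lambda^3\|f_J(\theta')\| .
\]
Average Eq.~(\ref{resmoment}) over these $\theta'$, and recall that resonance requires $\omega_J\le\frac32|E|$. This proves Eq.~(\ref{dec}).

{\it Step 4: fractional moments.} Now let $y$ be an independent standard Gaussian vector, and put $S=\sum_i\omega_i^{s/2}\EE|u_i|^s$. We have $\EE\|u\|^s\le\EE\|G\|^s_{\rm HS}$, so $S$ is finite by Eq.~(\ref{HS}). We use Eq.~(\ref{dec}), the identity $f=y-V'u-V''u$, and Eq.~(\ref{weak}):
\[
S\le C_s\Lambda^9\sum_i\omega_i^{-s/2}\,\EE|f_i|^s\le C_s\Lambda^9\Big(N+\Lambda^{-10}S+N^{1-s/2}\sigma^s\,\EE\|u\|^s\Big).
\]
For large $\Lambda$ the middle term can be absorbed on the left. Given $H$, the variable $u_i$ is Gaussian with variance $\|Ge_i\|^2$. With Eq.~(\ref{HS}) we get
\begin{equation}\label{col}
\sum_i\EE\|Ge_i\|^s\le C_s\Lambda^{12}N(1+N\sigma^2)^{s/2},\qquad|E|\ge2 .
\end{equation}

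{\it Step 5: return to eigenvectors.} Let $(E,\psi)$ be an eigenpair at $\theta_J=\theta$, with $J$ resonant. At any other value $\theta'$ we have $(H(\theta')-E)\psi=(\theta'-\theta)A_J\psi_J$. By Eq.~(\ref{res}), the right side has norm at most $2\Lambda^2|E|\|\psi_J\|$. Since $\|\psi\|=1$, averaging over $\theta'$ gives
\[
\|\psi_J\|^{-s}\le2\Lambda^2|E|\sum_{i\in J}\EE_J\|G(E)e_i\|^s ,
\]
with the norms read as $+\infty$ where $G$ does not exist. The right side is a function of $E$ that does not depend on $\theta_J$. Use it as $\Phi$ in Eq.~(\ref{avg}), restricted to $2\le|E|\le T$. Summing over $J$ and applying Eq.~(\ref{col}), we find
\[
\EE\sum_{2\le|\lambda|\le T}\ \sum_{J\text{ resonant}}\|\psi_J\|^{2-s}\le C_s\Lambda^{17}T^2N(1+N\sigma^2)^{s/2}.
\]
The blocks with $\|\psi_J\|^2\ge\Lambda/m$ contain at most $m$ sites in total. By Step 1,
\[
r(\psi,m)\le\Lambda^{-1}+(\Lambda/m)^{s/2}\sum_{J\text{ resonant}}\|\psi_J\|^{2-s}.
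\]
The last two inequalities prove the proposition.
\end{proof}

\subsection{Decimation of strong bonds}

Fix $b\in(1/\beta,1)$ and $\eps\in(0,1)$. Fix also a symmetric, almost surely non-zero {\it background} variable $Y$ with $\PP(|Y|>x)\le C_Yx^{-\beta}$. Let $K$ be a large integer depending only on $\eps$. For large $n$ put
\[
p=\frac4{\eps^2n},\qquad R=e^{(\ln n)^{3/4}},\qquad w_\ell=R^{4^{K-\ell}}\quad(\ell=1,\dots,K).
\]
Then $w_\ell=w_{\ell+1}^4$, $w_K=R$ and $w_1=n^{o(1)}$. Let $\zeta$ be obtained from $Y$ as follows. With probability $p$, independently of $Y$, replace $Y$ by $\pm n^bw_\ell$, with a fair sign and a uniformly chosen $\ell$. The entry law is
\begin{equation}\label{law}
X=e^g\zeta,
\end{equation}
where $g$ is an independent standard Gaussian. We consider sizes $n\le N\le n/\eps$. In this subsection and the next, $n\to\infty$ with $b,\eps,Y,K$ fixed.

Choose $\delta\in(0,\eps/2)$ and $b_1$ such that
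\begin{equation}\label{thresholds}
b_2:=\frac{1-b}{\beta-1}+\delta<\frac1\beta<b_1<b,\qquad D(b)+\delta<1 .
\end{equation}
This is possible because $b>1/\beta$.

View the entries as edges, and the diagonal entries as loops. An off-diagonal entry replaced by $\pm n^bw_\ell$ has {\it level} $\ell$. Replaced diagonal entries, and background entries with $|\zeta|>n^{b_1}$, have level $0$. An edge has level $0$ with probability $O(n^{-1-c})$, and a loop with probability $O(1/n)$.

Let $\Gamma_0$ be the graph of level-$0$ edges and loops. Initially no site is frozen. For $\ell=1,\dots,K$, obtain $\Gamma_\ell$ from $\Gamma_{\ell-1}$ by adding all level-$\ell$ edges with no frozen endpoint. A component of $\Gamma_\ell$ that consists of one level-$\ell$ edge and nothing else is a {\it dimer} of level $\ell$, and its two sites are then frozen. A site with no edge or loop is a {\it monomer}. All other components are {\it defects}.

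The edges of positive level have a large mean degree, so they percolate. The decimation nevertheless leaves only small components.

\begin{lemma}\label{lem:dimers}
If $K$ is large enough in terms of $\eps$, the following holds with probability at least $1-\eps-o(1)$. Every component of $\Gamma_K$ has at most $(11\ln N)^{K+1}$ sites, and all but $2\eps N$ sites lie in dimers.
\end{lemma}

\begin{proof}
{\it Defects are rare.} Let $\chi_\ell=N^{-1}\sum|J|^2$, summed over the defects $J$ of $\Gamma_\ell$. It does not decrease with $\ell$. The mean degree of $\Gamma_0$ is $O(n^{-c})$. Counting paths and loops gives $\EE\chi_0=o(1)$. Counting trees shows that the components of $\Gamma_0$ have bounded size with probability $1-o(1)$.

Put $t=8/(K\eps^3)$ and assume $t\le1/8$. Given the edges of levels below $\ell$, each remaining edge has level $\ell$ independently with probability at most $t/N$. Suppose $\chi_{\ell-1}\le1$. Then the sizes $x_i$ of the unfrozen components satisfy $\sum x_i^2\le2N$. We count ordered pairs of sites that lie in different components of $\Gamma_{\ell-1}$ and in the same defect of $\Gamma_\ell$. Such a pair is joined by a chain of distinct old components linked by $j\ge1$ new edges.
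\begin{itemize}
\item Chains with $j\ge2$ contribute at most $\sum_{j\ge2}(t/N)^j(2N)^{j+1}\le16t^2N$ on average.
\item Chains with $j=1$ that contain an old defect contribute at most $4t\chi_{\ell-1}N$.
\item Two monomers joined by a new edge form part of a defect only if a second new edge meets one of them. They contribute at most $2t^2N$.
\end{itemize}
The increment $N(\chi_\ell-\chi_{\ell-1})$ is the number of these pairs plus the number of monomers absorbed into defects. It is thus at most twice the number of pairs. Hence, on $\chi_{\ell-1}\le1$,
\[
\EE[\chi_\ell\mid\text{levels below }\ell]\le(1+8t)\chi_{\ell-1}+36t^2 .
\]
Stop the process when $\chi$ first exceeds $1$. The stopped value at time $K$ has mean at most $e^{8Kt}(36Kt^2+o(1))$. Since $Kt$ does not depend on $K$, this is at most $\eps^2+o(1)$ for large $K$. By Markov's inequality, $\chi_K\le\eps$ with probability at least $1-\eps-o(1)$. In that case the defects contain at most $\eps N$ sites.

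{\it Components are small.} Suppose $\chi_{\ell-1}\le1$ and all $x_i\le z$. Explore a component of $\Gamma_\ell$ site by site, starting from one old component. Each explored site attaches the old component $i$ with probability at most $tx_i/N$. The number $\Xi$ of sites that it adds therefore satisfies, conditionally on the past,
\[
\EE e^{\Xi/z}\le\exp\Big(\sum_i\frac{tx_i}N\cdot\frac{2x_i}z\Big)\le e^{1/(2z)} .
\]
The component has more than $m$ sites only if $z+\Xi_1+\dots+\Xi_m>m$, which has probability at most $e^{1-m/(2z)}$. Take $m=\lceil10z\ln N\rceil$ and a union bound. With probability $1-o(1)$, each step with $\chi_{\ell-1}\le1$ multiplies the maximal size by at most $11\ln N$.

{\it Monomers are rare.} The monomers of $\Gamma_K$ were never frozen, so no two of them are joined by an edge of positive level. A set of $\lceil\eps N\rceil$ sites with this property exists with probability at most
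\[
2^N\exp\Big(-p\binom{\lceil\eps N\rceil}2\Big)\le2^Ne^{-(2-o(1))N}=o(1).\qedhere
\]
\end{proof}

\subsection{One window of matrix sizes}

\begin{proposition}\label{prop:window}
Let $X$ be given by Eq.~(\ref{law}), with $n$ large enough. Let $n\le N\le n/\eps$ and $\|\Delta\|\le n^b/R$. Then the expected fraction of eigenpairs of $X_N+\Delta$ that violate
\[
N^{b-\eps}\le|\lambda|\le N^{b+\eps}\qquad\text{or}\qquad r(\psi,N^{D(b)+\eps})\le\eps
\]
is at most $8\eps$.
\end{proposition}

\begin{proof}
We write $n^{-b}(X_N+\Delta)$ in the form (\ref{block}). Put $\kappa=10\sqrt{\ln n}$ and $\Lambda=e^{(\ln n)^{2/3}}$. In the list $\ln n,\,e^\kappa,\,\Lambda,\,R,\,n$, each term eventually exceeds any fixed power of the preceding one. With probability $1-o(1)$, all $|g_{ij}|\le\kappa$.

{\it The blocks.} These are the components $J$ of $\Gamma_K$. If $J$ has $e_J\ge1$ edges and loops, let $\bar g_J$ be the average of $g_{ij}$ over them. Put $\theta_J=e^{\bar g_J}$, and let $\theta_JA_J$ consist of the corresponding entries of $n^{-b}X_N$. For a monomer, put $A_J=0$, $e_J=1$, and define $\theta_J$ from an auxiliary standard Gaussian $\bar g_J$. Let $V''$ consist of the background entries with $|\zeta|\le n^{b_2}$, and let $V'$ be everything else.

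Condition on the levels, on all $\zeta_{ij}$, on the $g_{ij}$ outside $\Gamma_K$, and on the differences $g_{ij}-\bar g_J$ inside it. Then $A_J,V',V''$ are fixed, and the $\bar g_J$ are independent centered Gaussians of variance $1/e_J$. Further conditioning on $|\bar g_J|\le\kappa$ for all $J$ preserves independence and costs $o(1)$ in total variation. On the event of Lemma~\ref{lem:dimers}, the blocks have at most $\Lambda$ sites, $\theta_J\in[\Lambda^{-1},\Lambda]$, and its density is at most $e^\kappa\sqrt{e_J}\le\Lambda$. The spectrum is almost surely simple because $X$ has a density.

For a dimer of level $\ell$, the eigenvalues of $A_J$ are $\pm w_\ell$, and we take $d_J=e^{-\kappa}w_\ell$. For all other blocks we take $d_J=1$.

{\it The hopping.} We check that Eq.~(\ref{weak}) holds with probability $1-o(1)$. This event depends only on the conditioned variables. By Chernoff's bound, with probability $1-o(1)$ each row has at most $\ln^2N$ edges of positive level. Also, for all $1\le x\le n$, each row has at most $C(Nx^{-\beta}+\ln^2N)$ background entries with $|\zeta|>x$. Summing over dyadic $x$, we get for the background entries of each row
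\begin{align}
\sum_j|\zeta_{ij}|^s\,\mathbf 1\{n^{b_2}<|\zeta_{ij}|\le n^{b_1}\}&\le n^{o(1)}\big(n^{1-(\beta-s)b_2}+n^{sb_1}\big),\label{medium}\\
\sum_j\zeta_{ij}^2\,\mathbf 1\{|\zeta_{ij}|\le n^{b_2}\}&\le n^{1+(2-\beta)b_2+o(1)} .\label{small}
\end{align}
By Eq.~(\ref{thresholds}), $1-(\beta-1)b_2<b$. We can therefore fix $s\in(0,1)$ with $1-(\beta-s)b_2<sb$.

The matrix $V'$ has three parts.
\begin{itemize}
\item The entries in Eq.~(\ref{medium}) contribute $O(n^{-c})$ to the row sum in Eq.~(\ref{weak}).
\item The diagonal $n^{-b}\Delta$ contributes at most $R^{-s}$.
\item An edge of level $\ell$ that is not in $\Gamma_K$ meets a dimer of level below $\ell$. So $d_id_j\ge e^{-\kappa}w_\ell^4$ and $|V'_{ij}|/\sqrt{d_id_j}\le e^{2\kappa}/R$. These edges contribute at most $(e^{2\kappa}/R)^s\ln^2N$.
\end{itemize}
The total is less than $\Lambda^{-10}$.

The entries of $V''$ have independent fair signs. By the random sign bound and Eq.~(\ref{small}), with probability $1-o(1)$,
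\[
\|V''\|^2\le n^{1+(2-\beta)b_2-2b+o(1)}=n^{D(b)-1+(2-\beta)\delta+o(1)}\le\sigma^2:=n^{D(b)-1+\delta}.
\]
By Eq.~(\ref{thresholds}), $\sigma\le\Lambda^{-10}$.

{\it The eigenvalues.} Let $H_0$ be the principal submatrix of $n^{-b}(X_N+\Delta)$ on the dimer sites, and let $\Omega_0={\rm diag}(d_i)$ on these sites. In $\Omega_0^{-1/2}H_0\Omega_0^{-1/2}$ the block part has singular values at least $1$, and the hopping has norm at most $2\Lambda^{-10}$. Hence all eigenvalues of $H_0$ have modulus between $\frac12e^{-\kappa}R\ge2$ and $T:=2e^\kappa w_1$. The full matrix has at most $2\eps N$ more sites. By interlacing, all but $6\eps N$ of its eigenvalues have modulus in $[2,T]$. Since $T=n^{o(1)}$, the corresponding eigenvalues of $X_N+\Delta$ lie in the stated range.

{\it The eigenvectors.} Apply Proposition~\ref{prop:block} with $m=N^{D(b)+\eps}$. We have $(1+N\sigma^2)/m=O(n^{-\eps/2})$ and $\Lambda,T=n^{o(1)}$, so its bound tends to zero. By Markov's inequality, the eigenpairs in this range with $r(\psi,m)>\eps$ form an expected fraction $o(1)$. Adding the failure probability of Lemma~\ref{lem:dimers}, the exceptional fraction is at most $7\eps+o(1)$.
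\end{proof}

\subsection{A single law for all dimensions}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Choose numbers $b^{(k)}\in(1/\beta,1/\alpha)$, $k\ge1$, whose limit points fill $[1/\beta,1/\alpha]$. Put $\eps_k=1/(k+2)$ and $n_0=1$. Let $\zeta_0$ be symmetric with $\PP(|\zeta_0|>x)=x^{-\beta}$ for $x\ge1$.

Obtain $\zeta_k$ from the background $Y=\zeta_{k-1}$ by the replacement described above, with parameters $b^{(k)},\eps_k,n_k$. This background is allowed, because the values inserted at earlier stages form a finite set. Write $p_k,R_k,w_{1,k}$ for the quantities $p,R,w_1$ of stage $k$. Take $n_k>n_{k-1}/\eps_{k-1}$ so large that Proposition~\ref{prop:window} applies and
\begin{equation}\label{glue}
p_k\big(n_k^{b^{(k)}}w_{1,k}\big)^\alpha\le2^{-k},\qquad p_k\Big(\frac{n_{k-1}}{\eps_{k-1}}\Big)^2\le2^{-k-1},\qquad\frac{R_k}{\eps_k}\le n_k^{\eps_k}.
\end{equation}
The first condition can be met because $\alpha b^{(k)}<1$.

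Since $\sum_kp_k\le1/2$, the sequence $\zeta_k$ is almost surely eventually constant. Let $\zeta$ be its limit and $X=e^g\zeta$. Then $X$ is symmetric and has a density. The first condition in Eq.~(\ref{glue}) gives $\EE|\zeta|^\alpha\le\EE|\zeta_0|^\alpha+1$. So $\EE|X|^\alpha<\infty$, and (U) holds. With probability at least $1/2$, independently of $\zeta_0$, no replacement ever occurs. So $\PP(|X|>x)\ge x^{-\beta}/4$, which is (L).

For $n_k\le N\le n_k/\eps_k$, the second condition shows that $X_N$ coincides with the matrix of stage $k$ except with probability at most $2^{-k}$. Given $b$, let $\mathcal N_b$ be the union of these windows over a subsequence with $b^{(k)}\to b$. It has upper density one because $\eps_k\to0$. For $b'<b$, the third condition gives $N^{b'}\le n_k^{b^{(k)}}/R_k$ in all but finitely many of these windows.

Proposition~\ref{prop:window} now gives the statement on eigenvalues and the second inequality of Eq.~(\ref{dim}), with $D=D(b)$. The first inequality of Eq.~(\ref{dim}) follows from Eq.~(\ref{sup}), applied to the fixed law $X$ with $T=N^{b+\eps'}$ and $\eps'>0$ arbitrarily small.
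\end{proof}

\section{Limiting cases and the density of states}
\label{sec:cases}

\subsection{Pure i.i.d.\ ensembles}

For $\alpha=\beta$ we have $D_*=1$. A two-sided power bound on the tail, with index in $(1,2]$, thus gives $\|\psi\|_\infty^2\le(\ln N)^C/N$ for almost all eigenvectors. This complements Ref.~\cite{ALY}, which controls every eigenvector in an energy window but requires a law close to a stable one.

For $\beta=2$ the lower bound does not need condition (L). So for non-constant $X$ with $\EE|X|^\alpha<\infty$, $1<\alpha<2$, almost all eigenvectors satisfy
\[
\|\psi\|_\infty\le N^{-(1-1/\alpha)}(\ln N)^C .
\]
By Theorem~\ref{thm:example} this exponent cannot be improved. It tends to the Wigner value $1/2$ as $\alpha\to2$, and to zero as $\alpha\to1$.

\subsection{RP ensembles}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\gamma>1$. By Lemma~\ref{lem:width}, $N^{-\gamma/\alpha}X_N$ is the sum of a matrix of norm $o(1)$ and a matrix of expected rank $o(N)$. Neither changes the limiting spectral distribution of ${\rm diag}(v_i)$.

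Let $\gamma<1$, and fix $b'\in(\gamma/\alpha,1/\alpha)$. Then $N^{\gamma/\alpha}H_{\rm RP}=X_N+\Delta$, where $\|\Delta\|\le N^{b'}$ with probability $1-o(1)$. Condition on the $v_i$ and apply Theorem~\ref{thm:example} with $b=1/\alpha$.
\end{proof}

If $X$ in Eq.~(\ref{RP}) is instead symmetric stable with index $\mu=\alpha\in(1,2)$, we recover the L\'evy-RP ensemble of Ref.~\cite{SFK}. The same conditioning and Theorem~\ref{thm:lower}(a) give dimension $1$ for all $\gamma<1$.

Along $\mathcal N_{1/\alpha}$, the two ensembles share the threshold $\gamma=1$, the Gaussian DoS above it, and the band width exponent $(1-\gamma)/\alpha$ below it. In both, the integral of the DoS over any bounded interval tends to zero for $\gamma<1$. Yet one has dimension $1$ there, and the other has dimension $D_*<1$ however small $\gamma$ is. The comparison concerns these features of the DoS. We do not claim that the rescaled shapes coincide.

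\section{Conclusion}
\label{sec:concl}

For i.i.d.\ entries with a tail between $cx^{-\beta}$ and $Cx^{-\alpha}$, $1<\alpha\le\beta\le2$, the dimensions that typical eigenvectors can have along a sequence of sizes form exactly the interval $[D_*,1]$. One law attains all of them, and every law in the class attains $D=1$. The extremal matrices contain a L\'evy-RP model whose on-site disorder is made of their own largest entries.

This limits the picture of Ref.~\cite{SFK}. When the tail is comparable to a single power with index in $(1,2)$, the regime $\gamma<1$ of diverging band width does have dimension one, and so does the i.i.d.\ matrix. Once the upper and lower tail exponents may differ, by however little, both statements can fail along a set of sizes of upper density one.

\begin{thebibliography}{99}
\bibitem{RP} N. Rosenzweig and C. E. Porter, {\it ``Repulsion of energy levels'' in complex atomic spectra}, Phys. Rev. {\bf 120}, 1698 (1960).
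\bibitem{KKCA} V. E. Kravtsov, I. M. Khaymovich, E. Cuevas and M. Amini, {\it A random matrix model with localization and ergodic transitions}, New J. Phys. {\bf 17}, 122002 (2015).
\bibitem{SW} P. von Soosten and S. Warzel, {\it Non-ergodic delocalization in the Rosenzweig-Porter model}, Lett. Math. Phys. {\bf 109}, 905 (2019).
\bibitem{Benigni} L. Benigni, {\it Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble}, Ann. Inst. H. Poincar\'e Probab. Stat. {\bf 56}, 2822 (2020).
\bibitem{CEH} G. Cipolloni, L. Erd\H{o}s and J. Henheik, {\it On a Rosenzweig-Porter-type model}, arXiv:2607.02446.
\bibitem{BT} G. Biroli and M. Tarzia, {\it The L\'evy-Rosenzweig-Porter random matrix ensemble}, Phys. Rev. B {\bf 103}, 104205 (2021).
\bibitem{Monthus} C. Monthus, {\it Multifractality of eigenstates in the delocalized non-ergodic phase of some random matrix models: Wigner-Weisskopf approach}, arXiv:1609.01121.
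\bibitem{SFK} E. Safonova, M. Feigel'man and V. Kravtsov, {\it Spectral properties of L\'evy Rosenzweig-Porter model via supersymmetric approach}, arXiv:2408.15072.
\bibitem{Aggarwal} A. Aggarwal, {\it Bulk universality for generalized Wigner matrices with few moments}, Probab. Theory Relat. Fields {\bf 173}, 375 (2019).
\bibitem{BG} C. Bordenave and A. Guionnet, {\it Localization and delocalization of eigenvectors for heavy-tailed random matrices}, Probab. Theory Relat. Fields {\bf 157}, 885 (2013), arXiv:1201.1862.
\bibitem{ALY} A. Aggarwal, P. Lopatto and H.-T. Yau, {\it GOE statistics for L\'evy matrices}, J. Eur. Math. Soc. {\bf 23}, 3707 (2021), arXiv:1806.07363.
\bibitem{CSTV} L. F. Cugliandolo, G. Schehr, M. Tarzia and D. Venturelli, {\it Multifractal phase in the weighted adjacency matrices of random Erd\"os-R\'enyi graphs}, arXiv:2404.06931.
\bibitem{ESY} L. Erd\H{o}s, B. Schlein and H.-T. Yau, {\it Local semicircle law and complete delocalization for Wigner random matrices}, Commun. Math. Phys. {\bf 287}, 641 (2009).
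\bibitem{DM} C. Dasgupta and S.-k. Ma, {\it Low-temperature properties of the random Heisenberg antiferromagnetic chain}, Phys. Rev. B {\bf 22}, 1305 (1980).
\bibitem{AM} M. Aizenman and S. Molchanov, {\it Localization at large disorder and at extreme energies: an elementary derivation}, Commun. Math. Phys. {\bf 157}, 245 (1993).
\bibitem{ESS} A. Elgart, M. Shamis and S. Sodin, {\it Localisation for non-monotone Schr\"odinger operators}, J. Eur. Math. Soc. {\bf 16}, 909 (2014).
\bibitem{Doeblin} W. Doeblin, {\it Sur l'ensemble de puissances d'une loi de probabilit\'e}, Studia Math. {\bf 9}, 71 (1940).
\bibitem{Tropp} J. A. Tropp, {\it User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. {\bf 12}, 389 (2012).
\bibitem{RV} M. Rudelson and R. Vershynin, {\it Hanson-Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab. {\bf 18}, no.~82 (2013).
\end{thebibliography}

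\end{document}
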